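\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\Ts}{T_{\mathrm s}}
\newcommand{\ts}{t_{\mathrm s}}
\newcommand{\tu}{t_{\mathrm u}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bc}{\mathbf c}
\newcommand{\bw}{\mathbf w}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Byzantine-Resilient Secure Aggregation at the Optimal Threshold with Near-Linear Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secure aggregation hides the local updates of federated learning from the server, which makes it hard to filter out malicious updates. The BREA protocol of So, G\"uler and Avestimehr achieves both goals for $N$ users, of whom $A$ are Byzantine, $T$ collude and $D$ drop out, provided that $N>2A+2T+D$. At their thresholds, BREA and its secret-sharing successors exchange at least order $dN^2$ field symbols for updates of dimension $d$. This paper presents a protocol, CAGE, whose threshold in the same setting is $N>A+\max\{A,T\}+D$. Up to a term that is sublinear in $d$, it exchanges $O(dN\log N)$ symbols throughout this region, and $O(dN)$ symbols when $A\le (N-D)/5$. Its privacy is statistical, needs no trusted setup, and extends to coalitions that contain the server. The pairwise distances are never revealed. We prove order-optimal error bounds and almost sure convergence. We also prove that, when $N-A-D$ updates are aggregated, no resilient selection rule can be computed with this privacy guarantee by fewer users.
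\end{abstract}

\section{Introduction}
In federated learning, a server trains a model by repeatedly averaging updates that users compute on their own data \cite{mcmahan}. The updates can expose the data, so they should be hidden by secure aggregation \cite{bonawitz}. They can also be forged by Byzantine users, so they should be compared and filtered \cite{krum}. Each defense obstructs the other.

So, G\"uler and Avestimehr \cite{brea} combined the two defenses with a single server. In their protocol, BREA, the users verifiably share their quantized updates. The server decodes all pairwise distances, selects $m$ users by the multi-Krum rule, and decodes the sum of their updates. Theorem~1 of \cite{brea} asserts robustness against $A$ Byzantine users, convergence, and privacy against either the server or $T$ users, with $D$ dropouts, whenever
\begin{equation}\label{eq:brea}
N\ge 2A+1+\max\{m+2,\,D+2T\}.
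\end{equation}
The total communication is of order $dN^2$, and the authors ask whether this quadratic cost can be avoided. Later protocols lower it by ramp sharing, but only by a factor proportional to the number of users in excess of the threshold \cite{byzsecagg,xia}. This leads to the question studied here: \emph{``How few users suffice for Byzantine-resilient secure aggregation, and must a network of that size pay a quadratic cost?''}

We answer it with a protocol for committed aggregation in groups and epochs (CAGE). The expensive step in earlier protocols is to share every update so robustly that it survives all possible faults. CAGE does not do this. It selects users from short sketches, which are only claims about their updates. It then shares robustly the \emph{sums} of a few groups of users, and tests the claims against these hidden sums. The number of groups is matched to the redundancy currently available. When a user drops out or is caught cheating, at most two groups are redone. When the redundancy has changed by a constant factor, the groups are formed anew. This happens only logarithmically many times.

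We allow the server to collude with up to $\Ts$ users, Byzantine users included, where $A\le\Ts\le T$. The setting of \cite{brea} is covered by $\Ts=A$. Theorem~\ref{thm:main} shows that CAGE is robust, convergent and statistically private whenever
\begin{equation}\label{eq:cond}
N\ge D+\max\{T+\Ts+1,\;A+m\}.
\end{equation}
The leading term of its communication is $O(dN\log N)$ for all such parameters and all fault patterns. It is $O(dN)$ if $A\le(N-D)/5$, even when \eqref{eq:cond} holds with equality. Theorem~\ref{thm:converse} shows that, for $m=N-A-D$, condition \eqref{eq:cond} is necessary for every resilient selection rule.

These results concern long updates. The cost has an additive term of order $\sqrt d$ times a large polynomial in $N$ and logarithmic factors, and CAGE uses many rounds where BREA uses a constant number. We make no claim about computation beyond polynomial time, and we report no experiments.

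\section{Related Work}
The closest work is ByzSecAgg \cite{byzsecagg}. It reduces the communication of BREA to order $dN^2/K$ for $K\le (N-D+1)/2-A-T$, and it allows the server to collude. Like BREA, it is computationally private and reveals the distances. Egger and Bitar \cite{egger} obtain information-theoretic privacy for $N>\max\{3A,2A+2T\}$. Their protocol reveals the distances to a non-colluding server and costs order $dN^2$ per user. Xia et al.\ \cite{xia} score updates against a dataset held by the server. One of their protocols has the threshold $N>A+T+D$, but it needs a trusted dealer and costs order $dN^2$ at that threshold. Group sums appear in \cite{cluster,fedgt}, where they are disclosed to the server. Our group sums stay hidden.

If cost is ignored, feasibility under \eqref{eq:cond} follows from the general multiparty computation of Fitzi, Hirt and Maurer \cite{fhm}, by letting the server simulate several players \cite{hm}. Generic protocols share every input and so cost at least order $dN^2$ at the threshold. For general functions, an overhead of order $N$ is unavoidable there \cite{dln}. To our knowledge, the new contributions are the removal of this overhead for robust aggregation, up to a logarithm, and the converse for arbitrary selection rules.

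Several of our tools are known. The selection rule is a variant of multi-Krum \cite{krum}. Random projections were used for private filtering with two servers in \cite{abbr}, and with a key center and a projection drawn after submission in \cite{radar}. The test for wrap-around is the modular projection test used in \cite{ghl}. We also use packed sharing \cite{fy}, dispute control \cite{dispute}, fingerprinting in the manner of Freivalds \cite{freivalds}, and authentication tags obtained by multiplying shares with a shared key \cite{bfo}. The converse builds on the partition argument of Chor and Kushilevitz \cite{ck}.

Section~\ref{sec:back} collects background and Section~\ref{sec:problem} fixes the model. Section~\ref{sec:cage} describes CAGE, Section~\ref{sec:theory} analyzes it, and Section~\ref{sec:concl} lists open problems. We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for the Euclidean and Frobenius norms. Elements of $\mathbb F_p$ are identified with integers in $(-p/2,p/2)$, and $|X|_\infty$ is the largest absolute entry of $X$.

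\section{Background}\label{sec:back}
The server seeks a stationary point of a cost function $C:\mathbb R^d\to\mathbb R$. At iteration $t$, user $i$ computes an estimate $\bw_i^{(t)}$ of $\nabla C(\bw^{(t)})$. As in \cite{brea}, each entry is rounded without bias to one of the two nearest multiples of $1/q_t$, where $q_t$ is a positive integer. This adds at most $1/(4q_t^2)$ to its variance. Multiplying by $q_t$ gives an integer vector $\bx_i\in\{-B,\dots,B\}^d$, for a public bound $B\ge1$. The aggregation protocol returns a vector $\bz$, ideally the sum of $m$ selected vectors, and the server sets
\begin{equation}\label{eq:update}
\bw^{(t+1)}=\bw^{(t)}-\gamma_t\,\frac{\bz}{m q_t}.
\end{equation}

We use ramp sharing over $\mathbb F_p$, $p>2N$, with a privacy level $\ts$. Let $X$ be a matrix cut into $g$ horizontal slices of equal height. A \emph{$g$-sharing} of the secret $X$ is a matrix polynomial $F$ of degree less than $\ts+g$ whose first $g$ coefficients are these slices. The share of user $j$ is $F(j)$. Any $\ts+g$ shares determine $F$ linearly. A sharing is \emph{fresh} if its other $\ts$ coefficients are newly drawn and uniform. Any $\ts$ shares of a fresh sharing are uniform and independent of everything that came before.

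We also use the following result for synchronous networks with private channels and broadcast.

\begin{fact}[\cite{fhm}]\label{fact:mpc}
Suppose that, among $n$ players, an unbounded adversary controls $t_a$ players, reads the state of $t_p$ further players, and can crash $t_f$ players. If $2t_a+2t_p+t_f<n$, then every circuit can be evaluated securely, with guaranteed output and statistical error $\delta$. The evaluation proceeds gate by gate, so a circuit of size $s$ costs $s\cdot\poly(n,\log(s/\delta))$ bits.
\end{fact}

\section{Problem Formulation}\label{sec:problem}
There are $N$ users and one server, connected by private authenticated channels in a synchronous network. The server follows the protocol, so it can also relay broadcasts. Fix integers $1\le A\le\Ts\le T$, $D\ge0$ and $m\ge1$.

The adversary is computationally unbounded. Before an aggregation it chooses a set $\cA$ of at most $A$ Byzantine users, which it controls. It chooses at most $D$ users that it may crash at any time, possibly in the middle of a round. It also chooses a \emph{coalition}, whose state it reads throughout. The coalition is either a set $\cT$ of at most $T$ users, or the server together with a set $\cT$ of at most $\Ts$ users. In both cases $\cA\subseteq\cT$, since nothing stops Byzantine users from disclosing what they see.

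The users in $\cH=[N]\setminus\cA$ are called \emph{honest}. Honest users that cannot be crashed are called \emph{good}. We write
\begin{gather*}
M=N-D,\qquad h=M-A,\qquad r=M-2A,\\
\Delta=M-\Ts-\min\{2A,T\}.
\end{gather*}
There are at least $h$ good users. Condition \eqref{eq:cond} gives $m\le h$, $r\ge1$, $\Delta\ge1$ and $h\ge\Ts+1$. A protocol is judged by three criteria.

\begin{itemize}
\item \emph{Robustness:} Despite all faults, the server should obtain a set $\cS$ of $m$ users and a vector $\bz=\sum_{i\in\cS\cap\cH}\bx_i+\mathbf b$. Here $\mathbf b$ is the joint contribution of the selected Byzantine users. The average $\bz/m$ should be close to the honest updates.

\item \emph{Privacy:} A protocol may toss public coins and may designate some announcements as its \emph{record}. It is \emph{$\delta$-private} if for every adversary there is a simulator that, for all values of the updates, reproduces the adversary's view within total variation distance $\delta$. The simulator runs the adversary and knows the public coins and the updates of $\cT$. About the other updates it learns only the entries of the record as they occur and, at the end, the single vector $\sum_{i\in\cS\setminus\cT}\bx_i$.

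\item \emph{Communication:} We count the symbols sent on all links in one aggregation.
\end{itemize}
In BREA, the server receives all $\binom N2$ distances in addition to $\cS$. The record of CAGE will consist only of decisions about which users take part.

\section{The CAGE Framework}\label{sec:cage}

\subsection{Sketches and the Referee}
Let $L=N^2$, $v=\lceil\sqrt d\rceil$ and $u=\lceil v/L\rceil$. User $i$ appends zeros to $\bx_i$ and cuts it into $L$ \emph{blocks} $X_{i1},\dots,X_{iL}$, each a $u\times v$ matrix. We fix a prime $p$ with $4Nv^2B<p\le8Nv^2B$, so a symbol has $O(\log(NdB))$ bits.

A \emph{sketch matrix} $G$ is a $v\times k$ matrix with independent entries equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The \emph{sketch} of a matrix $X$ with $v$ columns is $XG$. We put $\|Y\|_*=\sqrt{2/k}\,\|Y\|$ and $\lambda=1.04$.

We describe the protocol with the help of a trusted \emph{referee}, which handles only data of size about $\sqrt d$. Lemma~\ref{lem:referee} replaces it by a computation among the parties. The referee maintains a public set $\cU$ of \emph{active} users, initially $[N]$, and a public list of \emph{disputed} pairs, initially empty. Messages between the two users of a disputed pair are relayed by the server.

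A missing or malformed message between users is read as zero. A reported sketch of a block is malformed unless its entries are at most $vB$ in absolute value. If a prescribed step cannot be carried out, the protocol stops with $\bz=\mathbf 0$.

\subsection{User Selection}
The referee announces a sketch matrix $G_0$, and user $i$ reports $Y_{i\ell}=X_{i\ell}G_0$ for all $\ell\in[L]$. Let $Y_i$ be the stack of these matrices. Users with a missing or malformed report are removed from $\cU$. The \emph{score} of $i\in\cU$ is the sum of the $h$ smallest values of $\|Y_i-Y_j\|_*^2$ over $j\in\cU$, including $j=i$. Scores are computed once and stay secret.

The selected set $\cS$ consists of the $m$ active users of lowest score, with ties broken by index. The referee announces $\cS$ and updates it after each removal, except while it is frozen as described below. The server sends each user $i$ independent uniform \emph{pads} $P_{i1},\dots,P_{iL}\in\mathbb F_p^{u\times v}$.

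\subsection{Epochs}
The protocol proceeds in epochs. Suppose that $f$ users have been removed when an epoch starts, and let $y=\max\{f-D,0\}$. The following parameters are fixed for the whole epoch:
\begin{gather*}
n=N-f,\quad a=A-y,\quad \ts=\Ts-y,\quad \tu=T-y,\\
\Gamma=\Delta+|f-D|,\quad g=\lceil\Gamma/2\rceil,\quad K=\lceil (n-\ts)/2\rceil .
\end{gather*}
The number $\Gamma$ measures the available redundancy. It shrinks while removals can be explained by dropouts, and it grows once they must involve Byzantine users. As soon as more than $\Gamma/2$ users have been removed during an epoch, its sharings are discarded, $\cS$ is brought up to date, and a new epoch starts. Removals and disputes are permanent.

During an epoch, blocks and pads are extended by fewer than $N^2$ zero rows so that $Kg$ divides their height. The extra rows are deleted from the output.

\subsection{Audited Commitment of a Sum}
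An \emph{attempt} concerns one block index $\ell$. It has a set $\cI\subseteq\cU$ of dealers with input matrices $Z_i$, and a parameter $g'\in\{g,1\}$. Its aim is a $g'$-sharing of $\sum_{i\in\cI}Z_i$.

\begin{enumerate}
\item Each dealer distributes a fresh $K$-sharing of $Z_i$ among the active users. Each active user adds the shares it receives.

\item Each of the first $\ts+K$ active users distributes a fresh $g'$-sharing of its sum. Each active user $j$ applies to the shares it receives the linear map that recovers a secret from those $\ts+K$ shares of a $K$-sharing. It stores the result $S_j$. Without faults, the $S_j$ form a $g'$-sharing of $\sum_i Z_i$, up to a fixed permutation of rows that we suppress.

\item This step is run only if $T<2A$. The referee draws a secret uniform matrix $H$ with $k$ rows and one column for each row of $S_j$. For each $\theta\in\{N+1,\dots,N+\ts+g'\}$ it draws a uniform matrix polynomial $Q_\theta$ of degree at most $\tu$ with $Q_\theta(\theta)=H$. It sends $Q_\theta(j)$ to each active user $j$, who answers with $Q_\theta(j)S_j$.

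\item The referee announces a new sketch matrix $G$. Every active user $j$ reports $Y_j'=X_{j\ell}G$. It also reports the sketches of its random coefficients and of the shares it received from others in steps 1 and 2. The server reports the sketches of the pads and of the messages it relayed.
\end{enumerate}

The referee will always be able to derive a sketch of each $Z_i$ from the reports. Steps 1--3 operate on rows, so they commute with right multiplication by $G$. From the report of a user, the referee therefore computes the sketch of every message that this user should have sent. We call this the sender's \emph{version} of the message. The versions of the receiver and of the server are the sketches they reported. The referee runs the following checks in a fixed order. At the first violation it announces the stated action, and the attempt fails.

\begin{itemize}
\item[(A1)] A user whose answer or report is missing or malformed is removed.
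\item[(A2)] If sketches of shares stored from earlier attempts were requested, a user who reports a wrong one is removed.
\item[(A3)] A user is removed if its version of a relayed message differs from the server's, or if its version of an answer in step 3 differs from the sketch of the actual answer.
\item[(A4)] If the two versions of a direct message differ, the sender and receiver become a disputed pair.
\item[(A5)] If the inputs are padded blocks, a dealer $i$ is removed unless at least $h$ active users $j$ satisfy
\begin{equation}\label{eq:test}
\|Y_i'-Y_j'\|_*\le\lambda^2\|Y_{i\ell}-Y_{j\ell}\|_* .
\end{equation}
\end{itemize}

It remains to say how the referee recognizes wrong sketches $\tilde S_j$ of the shares of a stored sharing $F$. If $T\ge2A$, it decodes the reported sketches entry by entry as Reed--Solomon codewords. If $T<2A$, it uses the answers from step 3 of the attempt that created $F$. It interpolates them to $Q_\theta F$, evaluates at $\theta$ to get $HF(\theta)$, and interpolates these values to the polynomial $HF$. It declares $\tilde S_j$ wrong if $H\tilde S_j\ne(HF)(j)\,G$.

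\subsection{Secure Model Aggregation}
At the start of an epoch, the active users are split into $g$ groups of size at most $\lceil n/g\rceil$. The parties then fill a table with $g+1$ rows and $L$ columns. They make one attempt at a time, and a successful attempt fills one cell.

Each group has a row of \emph{group cells}. In column $\ell$, the dealers are the selected members of the group, their inputs are $Z_i=X_{i\ell}+P_{i\ell}$, and $g'=g$. The referee takes $Y_i'+P_{i\ell}G$ as the sketch of $Z_i$. A removal makes at most one user leave $\cS$ and one user enter it. The rows of their groups are then erased. Once all group cells are filled, $\cS$ is frozen for the rest of the epoch.

The last row consists of \emph{final cells}. For column $\ell$, each user adds its stored shares in that column. This gives a $g$-sharing of the sum of the column's secrets. The dealers are the first $\ts+g$ active users. The input of a dealer is its term in the linear reconstruction of that sum, and $g'=1$. In step 4 all active users also report the sketches of their stored shares in column $\ell$. These are checked in (A2), and they determine the sketches of the inputs.

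When the table is full, the active users send their shares of the final cells to the server. No new epoch is started after this point. The referee announces one more sketch matrix, the server reports the sketches of the shares it received, and the referee names the wrong ones. The server interpolates the secrets from the remaining shares and subtracts the pads of $\cS$. It outputs the $d$ original coordinates as $\bz$.

\section{Theoretical Analysis}\label{sec:theory}
Condition \eqref{eq:cond} is assumed until Section~\ref{sec:converse}. We begin with the two properties of sketches that we need.

\begin{lemma}\label{lem:sketch}
Let $X$ be a matrix with $v$ columns that is fixed before $G$ is drawn.
\begin{enumerate}
\item[(a)] If $X$ is over $\mathbb F_p$ and $|X|_\infty>2\zeta$ for some $\zeta\ge0$, then $\mathbb P[|XG|_\infty\le\zeta]\le2^{-k}$. In particular, $\mathbb P[XG=0]\le2^{-k}$ if $X\ne0$.
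\item[(b)] If $X$ is real and has $u$ rows, then $\lambda^{-1}\|X\|\le\|XG\|_*\le\lambda\|X\|$, except with probability $2ue^{-k/2500}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take an entry $x$ with $|x|>2\zeta$ and a column of $G$. Condition on all entries of that column except the one that multiplies $x$. The corresponding entry of $XG$ is then $w-x$, $w$ or $w+x$ with probabilities $\frac14,\frac12,\frac14$, for some $w$. If $|w|\le\zeta$, then $|w\pm x|>\zeta$. In either case the entry exceeds $\zeta$ in absolute value with probability at least $\frac12$. The $k$ columns are independent.

(b) Let $\Sigma$ have $k$ columns of independent uniform signs and let $0<\epsilon<1$. For a row vector $\mathbf a$, Achlioptas \cite{achlioptas} shows that $\|\mathbf a\Sigma\|^2/k$ lies within $(1\pm\epsilon)\|\mathbf a\|^2$, except with probability $2\exp(-\frac k2(\frac{\epsilon^2}2-\frac{\epsilon^3}3))$. Our $G$ is distributed as the average of two independent sign matrices. Hence, for a row $\bx$ of $X$, the vector $\bx G$ is distributed as $\frac12(\bx,\bx)\Sigma$. Take $\epsilon=0.07$ and apply a union bound over the rows.
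\end{proof}

\begin{lemma}\label{lem:referee}
Suppose that the steps of the referee, including reading and writing its state, are circuits of total size $s$. Then the users and the server can emulate it with statistical error $\delta/2$, using $s\cdot\poly(N,\log(s/\delta))$ bits.
\end{lemma}

\begin{proof}
Each user acts as one player, and the server acts as $T-\Ts$ players. There are $n^*=N+T-\Ts>2T+D$ players. A coalition of either kind contains at most $T$ of them. So Fact~\ref{fact:mpc} applies to each step, with $t_a=|\cA|$, $t_p=T-|\cA|$ and $t_f=D$. If $T=\Ts$, the server is not a player. In that case we may add it to the coalition, so it can broadcast its inputs. It learns each announcement by a majority vote of the users, which is correct because $h>A$.

The state is carried between steps by authenticated sharing \cite{rb}. A step outputs a new Shamir sharing of degree $T$ of the state, with one-time authentication of each share to each player. The next step takes the shares, tags and keys as inputs. It uses the shares that at most $A$ of the submitted keys reject. A genuine share is rejected only by Byzantine players. Up to the authentication error, an altered share is rejected by every player that is outside the coalition and has not crashed. There are at least $n^*-T-D>A$ such players. At least $n^*-A-D>T$ genuine shares are submitted, so the state is recovered. The coalition's shares reveal nothing about the state. Sequential composition \cite{canetti} completes the proof.
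\end{proof}

From now on the referee is treated as trusted. Put $b=2a$ if $T\ge2A$, and $b=\tu$ otherwise. In both cases $b\ge a$.

\begin{lemma}\label{lem:count}
Suppose that no good user has been removed. Then at most $a$ active users are Byzantine. At most $\tu$ active users lie in $\cT$, and at most $\ts$ do if the server is in the coalition. Moreover, $\Gamma\le n$ and $K\ge n/4$, and every attempt starts with
\[
|\cU|\ge\ts+\max\{g+b,\,K\}.
\]
\end{lemma}

\begin{proof}
At least $y$ of the users removed before the epoch are Byzantine, and they belong to $\cT$. This gives the first claims.

If $f\le D$, then $n-\ts-b=\Delta+D-f$. If $f>D$, then $n-\ts=M-\Ts$ and $b\le\min\{2A,T\}-y$. In both cases $n-\ts-b\ge\Gamma$. At most $\lfloor\Gamma/2\rfloor$ users have been removed in the epoch when an attempt starts. Hence $|\cU|\ge\ts+b+g$. Since $\Gamma\le n-\ts$, we also get $|\cU|\ge\ts+K$. Finally, $n-2\ts\ge M-2\Ts>0$, so $K\ge n/4$.
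\end{proof}

Every failed attempt removes a user or creates a new dispute, so at most $N^2$ attempts fail. An epoch has at most $\Gamma/2\le g$ removals before the one that ends it, and each erases at most two rows. It therefore has at most $3gL$ successful attempts on group cells and $L$ on final cells. There are at most $N$ epochs, and hence $O(N^4)$ attempts.

The next two proofs apply Lemma~\ref{lem:sketch} to $\poly(N)$ matrices, each determined before the relevant sketch matrix is drawn. They also exclude $\poly(N)$ events of probability at most $p^{-k}$. We choose $k=O(\log(Nd/\delta))$ so that these exceptional events have total probability at most $\delta/2$. An execution without them is called \emph{regular}.

\begin{lemma}\label{lem:integrity}
A regular execution has the following properties.
\begin{enumerate}
\item[(i)] No good user is removed, and every disputed pair contains a Byzantine user.
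\item[(ii)] After a successful attempt, the honest active users hold shares of a single $g'$-sharing $F$. Later, the referee declares a sketch $\tilde S_j$ wrong exactly when $\tilde S_j\ne F(j)G$.
\item[(iii)] The secret of a group cell with $s$ Byzantine dealers is
\[
\sum_{i\in\cI}P_{i\ell}+\sum_{i\in\cI\cap\cH}X_{i\ell}+W .
\]
The matrix $W$ is determined before the attempt's matrix $G$ is drawn. It satisfies $|W|_\infty\le2svB$, and $WG=\sum_{i\in\cI\cap\cA}Y_i'$ over the integers.
\item[(iv)] Block $\ell$ of the output is $\sum_{i\in\cS\cap\cH}X_{i\ell}$ plus the integer sum of the matrices $W$ in column $\ell$ of the last table.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction along the execution, so Lemma~\ref{lem:count} is available at each attempt.

(i) The versions given by the server and by honest users who have not crashed are true sketches. A user who crashed before step 4 causes the attempt to fail at (A1). Hence (A2) and (A3) remove only Byzantine users, and (A4) never pairs two honest users. For an honest dealer $i$ and a good user $j$, Lemma~\ref{lem:sketch}(b) gives
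\[
\|Y_i'-Y_j'\|_*\le\lambda\|X_{i\ell}-X_{j\ell}\|\le\lambda^2\|Y_{i\ell}-Y_{j\ell}\|_* .
\]
There are at least $h$ good users, so $i$ passes (A5).

(ii) At least $\ts+g'$ active users are honest. Let $F$ interpolate the values $S_j$ of the first $\ts+g'$ of them. It is determined before $G$ is drawn. If all checks pass, all versions of each message agree. The reports then describe a faultless run of steps 1 and 2 on sketches. This run produces a $g'$-sharing $\tilde F$ of the sum of the sketched inputs. Honest reports are true, so $\tilde F=FG$. For each honest active user $j$ we get $(S_j-F(j))G=0$, and Lemma~\ref{lem:sketch}(a) gives $S_j=F(j)$.

Suppose that $T\ge2A$. In (A2) there are at least $\ts+g+2a$ reports, and at most $a$ are wrong. So decoding is correct. In the last step, suppose that $a'\le A$ Byzantine users send shares. The server receives at least $h+a'\ge\ts+1+2a'$ shares, because $h=\Ts+A+\Delta$. So decoding is again correct.

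Suppose that $T<2A$. By (A3), each answer in step 3 has the same sketch as $Q_\theta(j)F(j)$. By Lemma~\ref{lem:sketch}(a) the two are equal. The degree of $Q_\theta F$ is less than $\tu+\ts+g'\le|\cU|$, so the referee obtains the true polynomial $HF$. It therefore accepts every correct sketch. To bound the chance that it accepts a wrong one, consider the experiment in which it compares $\tilde S_j$ directly with $F(j)G$. There, $H$ affects the adversary only through at most $\tu$ values of each $Q_\theta$, at points other than $\theta$. These values are independent of $H$. Thus $\tilde S_j-F(j)G$ is independent of $H$, and if it is nonzero, $H$ annihilates it with probability at most $p^{-k}$. We count these events as exceptional. The experiment and the protocol coincide until the first exceptional event.

(iii) Define $W$ over $\mathbb F_p$ by the displayed formula. Since $\tilde F=FG$, we have $WG\equiv\sum_{i\in\cI\cap\cA}Y_i'$ modulo $p$. The right side has entries at most $svB$ in absolute value, so Lemma~\ref{lem:sketch}(a) gives $|W|_\infty\le2svB$. As integer matrices, the two sides then differ by at most $3sv^2B<p$ in each entry. Hence they are equal.

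(iv) In a successful attempt on a final cell, (A2) ensures that the sketched inputs add up to the sketch of the sum of the column's secrets. By $\tilde F=FG$ and Lemma~\ref{lem:sketch}(a), the secret of the final cell equals that sum. The server receives at least $h\ge\ts+1$ correct shares. A wrong share has a wrong sketch, again by Lemma~\ref{lem:sketch}(a), and is discarded. So the claim holds modulo $p$. The claimed integer matrix has entries at most $2mvB<p/2$ in absolute value, so there is no wrap-around.
\end{proof}

Individual Byzantine users need not be bound to any vector, and they may choose their contributions after seeing $G_0$. The next lemma shows that binding the group sums is enough.

\begin{lemma}\label{lem:error}
Fix $\bc\in\mathbb R^d$ before the protocol starts, and let $V=\sum_{j\in\cH}\|\bx_j-\bc\|^2$. In a regular execution,
\begin{equation}\label{eq:error}
\Big\|\frac{\bz}{m}-\bc\Big\|^2\le\frac{36}{r}\,V .
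\end{equation}
If $m=h$ and $\bc$ is the mean of the honest updates, then also
\begin{equation}\label{eq:error2}
\Big\|\frac{\bz}{m}-\bc\Big\|^2\le\frac{49(A+D)}{r}\cdot\frac Vh .
\end{equation}
\end{lemma}

\begin{proof}
Deleting coordinates does not increase norms, so we work with full $u\times v$ blocks. Let $\bc_\ell$ be the blocks of $\bc$, and define
\[
\nu_\ell^2=\frac1r\sum_{j\in\cH}\|X_{j\ell}-\bc_\ell\|^2,\qquad \varepsilon_{i\ell}=\|Y_{i\ell}-\bc_\ell G_0\|_* .
\]
Put $\nu^2=\sum_\ell\nu_\ell^2=V/r$ and $\varepsilon_i^2=\sum_\ell\varepsilon_{i\ell}^2$. By Lemma~\ref{lem:sketch}(b), $\varepsilon_{j\ell}$ is within a factor $\lambda$ of $\|X_{j\ell}-\bc_\ell\|$ for every honest user $j$ that has a score.

\emph{The selected sketches.} Write the score of user $i$ as $h\rho_i^2$ with $\rho_i\ge0$. Comparing a good user $j$ with $h$ good users gives, by Minkowski's inequality,
\[
\rho_j\le\lambda\|\bx_j-\bc\|+\lambda\sqrt{V/h}.
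\]
So the root mean square of $\rho_j$ over the good users is at most $2\lambda\sqrt{V/h}$. The same bound holds over $\cS$, which has the $m\le h$ lowest scores in a set containing all good users.

For any user $i$ with a score, at least $r$ of the $h$ users that define it are honest. Taking the root mean square of $\varepsilon_i\le\|Y_i-Y_j\|_*+\varepsilon_j$ over $r$ such users $j$ gives $\varepsilon_i\le\sqrt{h/r}\,\rho_i+\lambda\nu$. Therefore
\begin{equation}\label{eq:rms}
\Big(\frac1m\sum_{i\in\cS}\varepsilon_i^2\Big)^{1/2}\le3\lambda\nu .
\end{equation}

\emph{The Byzantine contribution.} Consider a group cell in column $\ell$ of the last table, with sketch matrix $G$ and $s$ Byzantine dealers. Each such dealer $i$ satisfies \eqref{eq:test} for at least $r$ honest users $j$. One of them has $\|X_{j\ell}-\bc_\ell\|\le\nu_\ell$. For this $j$,
\begin{align*}
\|Y_i'-\bc_\ell G\|_*&\le\lambda^2(\varepsilon_{i\ell}+\varepsilon_{j\ell})+\|(X_{j\ell}-\bc_\ell)G\|_*\\
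&\le\lambda^2\varepsilon_{i\ell}+2\lambda^3\nu_\ell .
\end{align*}
The matrix $W-s\bc_\ell$ is determined before $G$ is drawn. Lemmas~\ref{lem:sketch}(b) and \ref{lem:integrity}(iii) thus give
\[
\|W-s\bc_\ell\|\le\sum_{i\in\cI\cap\cA}(\lambda^3\varepsilon_{i\ell}+2\lambda^4\nu_\ell).
\]
Add these bounds over the groups and apply Minkowski's inequality over $\ell$. For $\mathbf b=\bz-\sum_{i\in\cS\cap\cH}\bx_i$, Lemma~\ref{lem:integrity}(iv) yields
\begin{equation}\label{eq:byz}
\big\|\mathbf b-|\cS\cap\cA|\,\bc\big\|\le\sum_{i\in\cS\cap\cA}(\lambda^3\varepsilon_i+2\lambda^4\nu).
\end{equation}

\emph{The total error.} A selected honest user has $\|\bx_i-\bc\|\le\lambda\varepsilon_i$. With \eqref{eq:rms} and \eqref{eq:byz}, this gives $\|\bz-m\bc\|\le5\lambda^4m\nu\le6m\nu$, which is \eqref{eq:error}.

Now let $m=h$ and let $\bc$ be the honest mean. The vectors $\bx_j-\bc$, $j\in\cH$, sum to zero, and at most $A+D$ of them are unselected. So the sum of the selected ones has norm at most $\sqrt{(A+D)V}\le\nu\sqrt{(A+D)h}$. By \eqref{eq:rms}, the Cauchy--Schwarz inequality and $A\le h$, the right side of \eqref{eq:byz} is at most $5\lambda^4\nu\sqrt{Ah}$. Hence $\|\bz-h\bc\|\le7\nu\sqrt{(A+D)h}$, which is \eqref{eq:error2}.
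\end{proof}

The \emph{record} of CAGE consists of the announced sets $\cS$ and the outcomes of (A5). In a simulation, an oracle computes these entries by the referee's rules. It uses the true updates, the public sketch matrices, and the sketches and removals that the simulator passes on. The guarantees of CAGE are as follows.

\begin{theorem}\label{thm:main}
Let $1\le A\le\Ts\le T$ and $0<\delta<1$, and suppose that
\[
N\ge D+\max\{T+\Ts+1,\;A+m\}.
\]
Then CAGE has the following properties.
\begin{itemize}
\item (Robustness) For all honest updates and every fixed $\bc$, with probability at least $1-\delta$ the server obtains a set $\cS$ of $m$ users and a vector $\bz=\sum_{i\in\cS\cap\cH}\bx_i+\mathbf b$ satisfying the bounds of Lemma~\ref{lem:error}. Here $\mathbf b=\mathbf 0$ if no Byzantine user is selected.

\item (Convergence) Put $\kappa=36N/r$ and run iteration $t$ with error parameter $\delta_t$. Assume that: 1) $C\ge0$ and $\nabla C$ is $\Lambda$-Lipschitz; 2) honest updates have entries in $[-R,R]$, and $B=\lceil q_tR\rceil$ is used at iteration $t$; 3) given the past, each honest update satisfies
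\[
\mathbb E\|\bw_i^{(t)}-\nabla C(\bw^{(t)})\|^2\le\beta^2\|\nabla C(\bw^{(t)})\|^2+\sigma_t^2,
\]
where $\kappa\beta^2<1$; 4) $0<\gamma_t\le1/\Lambda$, $\delta_t\le(1-\kappa\beta^2)/4$, $\sum_t\gamma_t=\infty$, and $\sum_t\gamma_t(\sigma_t^2+q_t^{-2}+\delta_t)<\infty$. Then $\nabla C(\bw^{(t)})\to0$ almost surely.

\item (Privacy) CAGE is $\delta$-private. Except with probability $\delta$, its record can be written with $N+O((A+D)\log N)$ bits, and it reduces to the single set $\cS$ if no user deviates or drops out after the selection.

\item (Communication) Except with probability $\delta$, one aggregation uses
\begin{equation}\label{eq:comm}
O\Big(d\Big(N+M\log\frac M\Delta\Big)\Big)+\sqrt d\;\poly\Big(N,\log\frac{dB}\delta\Big)
\end{equation}
symbols. The first term is always $O(dN\log N)$. It is $O(dN)$ if $A\le(N-D)/5$.
\end{itemize}
\end{theorem}

\begin{remark}
In the setting of \cite{brea}, take $\Ts=A$ and raise $T$ to $A$ if it is smaller. The requirement $N-D>2A+2T$ in \eqref{eq:brea} becomes $N-D>A+\max\{A,T\}$. If the server may join every coalition, it becomes $N-D>2\max\{A,T\}$. If instead the $T$ colluders are counted in addition to the Byzantine users, the two conditions are $N-D>2A+T$ and $N-D>2A+2T$. The condition $m\le N-A-D$ is unavoidable in our model, because $A+D$ users may be silent from the start.
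\end{remark}

\begin{remark}
The coefficient in \eqref{eq:error} is optimal up to the constant $36$. Let $D$ users be silent, let $A$ users act with input $\mathbf 0$, and let $h$ users act with a unit coordinate vector $\mathbf e$. All honest users might hold $\mathbf e$, so any bound of this form forces $\bz/m=\mathbf e$. But it is also possible that only $r$ honest users hold $\mathbf e$ and the rest hold $\mathbf 0$. For $\bc=\mathbf 0$ the squared error is then $V/r$. For $D=0$, the coefficient in \eqref{eq:error2} has the optimal order $A/(N-2A)$ \cite{nnm}.
\end{remark}

\begin{remark}
The convergence hypotheses differ from those of \cite{brea} by necessity. Hypothesis 4 of its Theorem~1 bounds $\|\nabla C\|$ from below, everywhere, by a positive multiple of the quantization step. This is incompatible with $\nabla C(\bw^{(t)})\to0$. Our noise conditions hold, for example, with bounded i.i.d.\ sample gradients, $\gamma_t=1/(\Lambda t)$, batches of size $\lceil\log^2(t+1)\rceil$, $q_t=t$ and $\delta_t=1/(4t)$. They do not require unbiased or identically distributed updates.
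\end{remark}

\begin{remark}
The record depends on public sketch matrices, so it is not a function of the distances that BREA reveals. It is, however, much shorter than the list of distances. As in any secure aggregation scheme, the final sum protects an individual only if at least two selected users lie outside the coalition.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:referee}, it suffices to prove the statements about one aggregation with a trusted referee and error $\delta/2$.

(Robustness) This follows from Lemmas~\ref{lem:integrity} and \ref{lem:error}.

(Convergence) The argument is the standard one for gradient methods with errors; see \cite{bt}. Write $\nabla_t=\nabla C(\bw^{(t)})$, and let $\mathbf f_t=\bz/(mq_t)$ be the step direction. In every execution, the entries of $\mathbf f_t$ are at most $p/(2q_t)\le4Nv^2(R+1)$ in absolute value. So $\|\mathbf f_t\|\le R'$ for some $R'$ independent of $t$. Apply \eqref{eq:error} with $\bc=q_t\nabla_t$. Given the past,
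\begin{align*}
\mathbb E\|\mathbf f_t-\nabla_t\|^2&\le\kappa\Big(\beta^2\|\nabla_t\|^2+\sigma_t^2+\frac d{4q_t^2}\Big)\\
&\quad+2\delta_t(R'^2+\|\nabla_t\|^2)\\
&\le\alpha\|\nabla_t\|^2+\eta_t,
\end{align*}
where $\alpha=(1+\kappa\beta^2)/2<1$ and $\sum_t\gamma_t\eta_t<\infty$. Smoothness and $\gamma_t\le1/\Lambda$ give
\[
C(\bw^{(t+1)})\le C(\bw^{(t)})-\frac{\gamma_t}2\|\nabla_t\|^2+\frac{\gamma_t}2\|\mathbf f_t-\nabla_t\|^2 .
\]
Taking expectations and summing shows that $\sum_t\gamma_t\mathbb E\|\nabla_t\|^2<\infty$, and hence that $\sum_t\gamma_t\mathbb E\|\mathbf f_t\|^2<\infty$. Both series therefore converge almost surely without the expectations. Since $\|\nabla_{t+1}-\nabla_t\|\le\Lambda\gamma_t\|\mathbf f_t\|$,
\[
\big|\|\nabla_{t+1}\|^2-\|\nabla_t\|^2\big|\le\Lambda\gamma_t\big(\|\nabla_t\|^2+2\|\mathbf f_t\|^2\big).
\]
So $\|\nabla_t\|^2$ converges almost surely. The limit is zero because $\sum_t\gamma_t=\infty$.

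(Privacy) We give a simulation that can be coupled with the protocol so that the two views agree in regular executions. By Lemma~\ref{lem:integrity}(ii), the simulated referee may recognize wrong sketches by comparing them with the true values.

First suppose that the server is not in the coalition. The padded blocks $X_{i\ell}+P_{i\ell}$ of the users outside $\cT$ are uniform, whatever the updates are. Steps 1--3, checks (A1)--(A4) and the final naming of wrong shares depend on these users' updates and pads only through the padded blocks. The simulator draws the padded blocks uniformly, runs these parts of the protocol, and takes the remaining announcements from the record.

Now suppose that the server is in the coalition. We claim that after a successful attempt, the adversary's view determines $F(j)$ for all active $j\in\cT$. For a group cell it also determines $W$. To see this, consider the \emph{nominal} run of steps 1 and 2. It has the same honest inputs and coins, but the Byzantine users follow the protocol with zero inputs and zero random coefficients. Let $F^0$ be the sharing it produces.

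The honest messages of step 1 are the same in both runs. So the adversary knows the nominal sums of the Byzantine users, and hence their nominal messages in step 2. It also knows by how much each honest user's sum differs from its nominal value. By linearity, it knows by how much each message of step 2 differs from its nominal value. It therefore knows $F-F^0$, which is interpolated from honest users' values, and $F^0(j)$ for active $j\in\cT$. For a group cell, the secret of $F-F^0$ is $W$ plus the pads of the Byzantine dealers. This proves the claim.

We now enlarge the view. In step 2 of each attempt on a final cell, we show the adversary the shares addressed to further active users, so that it sees the shares of exactly $\ts$ users. Lemma~\ref{lem:count} makes this possible. Besides the coalition's own inputs and coins, the public coins and the record, the view then contains the following items, which the simulator produces in order.

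\begin{itemize}
\item The pads and the values $Q_\theta(j)$ for $j\in\cT$. These are uniform and independent of the earlier view.
\item Shares dealt by users outside $\cT$. These are at most $\ts$ shares of each fresh sharing, so they are uniform and independent of the updates and of the earlier view.
\item Relayed messages. By Lemma~\ref{lem:integrity}(i), each has a Byzantine sender or receiver, so it is already in the view.
\item The outcomes of (A1)--(A4) and the final naming of wrong shares. The adversary decides who crashes. Any other violation concerns a Byzantine report, answer or share. It is found by a comparison with a message that has a Byzantine endpoint, or with $F(j)G$ for a Byzantine $j$. By the claim, the view determines these outcomes.
\item The opened shares of the final cells. The polynomial of such a cell has degree at most $\ts$, and the view determines its values at $\ts$ nonzero points. By Lemma~\ref{lem:integrity}, its constant term consists of pads, matrices $W$, and the sum of the selected honest blocks. The view and $\sum_{i\in\cS\setminus\cT}\bx_i$ determine this term, and hence the whole polynomial.
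\end{itemize}
No sharing from a failed attempt, an erased row or an earlier epoch is opened. This completes the simulation.

It remains to measure the record. The first selected set takes $N$ bits. In a regular execution at most $A+D$ users enter $\cS$ later, and each is named by $O(\log N)$ bits. Check (A5) fails at most $A$ times, and each failure is specified by a user and one of $O(N^4)$ attempts. If no user deviates or drops out after the selection, none of these later entries occurs.

(Communication) This is proved in the next subsection.
\end{proof}

\subsection{Complexity Analysis}
Let $d'=L(u+N^2)v=d+O(N^4\sqrt d)$. An extended block has at most $d'/L$ entries.

\noindent\textbf{Cost of an attempt:} Step 1 sends at most $|\cI|n$ shares of size at most $d'/(LK)$. Step 2 sends at most $n^2$ shares of size at most $d'/(LKg')$. Relaying at most doubles the cost, and $K\ge n/4$. The two steps thus use at most
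\[
8\,(|\cI|+n/g')\,d'/L
\]
symbols. At most $N^2=L$ attempts fail, so the failed attempts cost at most $16Nd'$ together.

\noindent\textbf{Cost of an epoch:} A group has at most $2n/g$ members, so an attempt on a group cell costs at most $24nd'/(gL)$. There are at most $3gL$ successful ones. The $L$ successful attempts on final cells cost at most $16nd'$ together. The successful attempts of an epoch therefore cost at most $88nd'$.

\noindent\textbf{Sum over epochs:} Let two consecutive epochs start after $f$ and $f'$ removals, with redundancies $\Gamma$ and $\Gamma'$. Then $f'-f>\Gamma/2$. Hence $\Gamma'<\Gamma/2$ if $f'\le D$, and $\Gamma'>3\Gamma/2$ if $f\ge D$. Every epoch has $\Gamma\le n\le M+\Gamma$.

An epoch with $\Gamma>M$ has $f<D$ and $n\le2\Gamma$. By the halving of $\Gamma$, the values of $n$ in such epochs add up to at most $4N$. All other epochs have $\Delta\le\Gamma\le M$ and $n\le2M$, and there are at most $2+2\log_{3/2}(M/\Delta)$ of them. So the values of $n$ over all epochs add up to $O(N+M\log(M/\Delta))$.

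\noindent\textbf{Remaining costs:} The pads and the opening use at most $2Nd'$ symbols. The referee has $\poly(N)$ steps. Each handles $\poly(N)$ matrices with one side at most $k$ and the other at most $v+N^2+k$. No product that it forms has two long sides. Its circuits therefore have total size $\sqrt d\,\poly(N,k,\log p)$, and Lemma~\ref{lem:referee} gives \eqref{eq:comm}. Finally, $\Ts<M/2$, so $A\le M/5$ implies $\Delta>M/10$. This completes the proof of Theorem~\ref{thm:main}. Table~\ref{tab} compares the distance-based protocols.

\begin{table}[t]
\caption{Thresholds for $T\ge A$, and the order of the leading term of the total communication at the threshold.}
\label{tab}
\centering
\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
Protocol & $N-D$ exceeds & Symbols & Distances\\
\midrule
BREA \cite{brea} & $2A+2T$ & $dN^2$ & revealed\\
ByzSecAgg \cite{byzsecagg} & $2A+2T$ & $dN^2$ & revealed\\
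\cite{egger}, $D=0$ & $2A+2T$ & $dN^3$ & revealed\\
Generic \cite{fhm} & $T+\Ts$ & $\ge dN^2$ & hidden\\
CAGE & $T+\Ts$ & $dN\log N$ & hidden\\
CAGE, $A\le M/5$ & $T+\Ts$ & $dN$ & hidden\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimality of the Threshold}\label{sec:converse}
Let $m=h\ge1$. Suppose that $D$ users are silent from the start and that the other $M$ users follow the protocol. A \emph{selection rule} chooses a set $\cS$ of $m$ of these users as an arbitrary function of their updates and of public coins. Put $\bz=\sum_{i\in\cS}\bx_i$. Call the rule \emph{$(\mu,\delta)$-resilient} if, for all updates, every set $\cH$ of $h$ of these users and every $\bc\in\{-B,\dots,B\}^d$,
\begin{equation}\label{eq:resilient}
\|\bz/m-\bc\|^2\le\mu\sum_{j\in\cH}\|\bx_j-\bc\|^2
\end{equation}
holds with probability at least $1-\delta$. A protocol \emph{computes the rule $\delta$-privately} if two conditions hold. The server outputs $\bz$ with probability at least $1-\delta$. The view of every allowed coalition can be simulated within distance $\delta$ from its own updates, the public coins, $\cS$ and $\bz$.

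If $M>T+\Ts$, Theorem~\ref{thm:main} provides such a rule and protocol for every $\delta$, with $\mu=36/r$. To see this, assign the update $\bc$ to the silent users. If $M\le2A$ and $\delta<1/2$, no rule is resilient, since two disjoint sets of $h$ users can hold two different values. The next theorem covers the remaining range.

\begin{theorem}\label{thm:converse}
Let $1\le A\le\Ts\le T$ and $2A<N-D\le T+\Ts$. Let $m=N-A-D$, $\mu<\infty$ and $\delta\le1/30$. If $B$ is large enough in terms of $N$ and $\mu$, then no $(\mu,\delta)$-resilient selection rule can be computed $\delta$-privately, with any amount of communication.
\end{theorem}

\begin{proof}
We use updates supported on the first coordinate and identify them with integers. Note that $h\ge2$. Define a \emph{target} input as follows. There are $A-1$ \emph{far} users, who hold $B$, and $h+1$ \emph{near} users. One near user $i$ holds $-h$, and another, $i'$, holds $h$. Of the other near users, $\lfloor(h-1)/2\rfloor$ hold $1$, equally many hold $-1$, and at most one holds $0$. We show that on this input the server outputs each of $h$ and $-h$ with probability above $1/2$.

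User $i$, the far users and the users holding $1$ number $\lfloor(M+A-1)/2\rfloor\ge\lfloor M/2\rfloor$ together. Since $M\le2T$, we can choose among them a set $\mathcal P$ of size $\max\{1,M-T\}$ that contains $i$. Let $\mathcal Q$ be the set of the other users who are not silent. Then $|\mathcal P|\le\Ts$ and $|\mathcal Q|\le T$. So $\mathcal P$ with the server is an allowed coalition, and so is $\mathcal Q$.

Each side has two inputs. Input $1$ is its part of the target. Input $0$ of $\mathcal P$ is obtained by changing the value of user $i$ to $B$. Input $0$ of $\mathcal Q$ is obtained by changing the values of all its near users to $1$. We list the input of $\mathcal P$ first.

Apply \eqref{eq:resilient} with $\bc=1$ and with $\cH$ equal to the set of near users other than $i$. The right side is at most $\mu h(h+1)^2$. A selected set that contains a value $B$ has sum at least $B-h^2$, and so violates \eqref{eq:resilient} for large $B$. On inputs $00$ and $01$, this leaves only $\cS=\cH$. On input $10$, the right side is zero, which also excludes user $i$. On each of these three inputs, therefore, $(\cS,\bz)=(\cH,h)$ with probability at least $1-\delta$.

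Let $\pi_{xy}$ be the distribution, on input $xy$, of the public coins and the messages between the two sides. This transcript is part of both views. Privacy against the server's side gives $\mathrm{TV}(\pi_{00},\pi_{01})\le4\delta$. Privacy against $\mathcal Q$ gives $\mathrm{TV}(\pi_{00},\pi_{10})\le4\delta$.

The private coins of the two sides are independent. The probability of a transcript is therefore a function of $x$ times a function of $y$, so $\pi_{00}\pi_{11}=\pi_{01}\pi_{10}$ pointwise. For $\phi,\psi\ge0$ we have $(1-\phi\psi)_+\le(1-\phi)_++(1-\psi)_+$. Apply this with $\phi=\pi_{01}/\pi_{00}$ and $\psi=\pi_{10}/\pi_{00}$, and average under $\pi_{00}$. This gives $\mathrm{TV}(\pi_{00},\pi_{11})\le8\delta$, and hence $\mathrm{TV}(\pi_{10},\pi_{11})\le12\delta$.

By the same product structure, the distribution of the server's output given the transcript and $x$ does not depend on $y$. On input $10$ the output is $h$ with probability at least $1-2\delta$. On the target input $11$ it is therefore $h$ with probability at least $1-14\delta>1/2$.

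Now repeat the argument with $i'$ in place of $i$, and with the value $-1$ in place of the value $1$. The near users other than $i'$ sum to $-h$. So on the same target input the output is $-h$ with probability above $1/2$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}
Byzantine-resilient secure aggregation with statistical privacy is possible as soon as $N-D>T+\Ts$, and for $m=N-A-D$ no smaller network suffices. For long updates, operating at this threshold costs at most a logarithmic factor more symbols than uploading the updates in the clear. The factor is constant when $A\le(N-D)/5$. The saving comes from committing to a few hidden group sums instead of to every update.

Several questions remain open. We do not know whether the logarithm in \eqref{eq:comm} is necessary, or whether Theorem~\ref{thm:converse} extends to smaller $m$. It would also be useful to obtain the same cost with few rounds and a smaller additive term.

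\end{document}
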